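\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\Regret}{\mathcal{R}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\Id}{\mathbf{1}}
\newcommand{\Lap}{\mathrm{Lap}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\ALG}{\textup{\textsc{DP-INF-Bet}}}

\title{The Price of Privacy in the Adversarial Multi-Armed Bandit\\ Has Logarithmic Exponent Two}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We lower the best known regret of $\epsilon$-differentially private algorithms for oblivious adversarial bandits from $\Oh(\sqrt{KT/\epsilon})$ to $\Oh(\sqrt{KT}+\frac K\epsilon\ln^2\tau)$, where $\tau=\epsilon T/K\ge2$. The algorithm updates an arm only when a private test sees it move, and recovers the cost of the delay by betting on the move while it happens. We then prove that the exponent $2$ cannot be lowered: for large $\tau$, every $\epsilon$-differentially private algorithm has regret $\Omega(\sqrt{KT}+\frac K\epsilon\ln^2\tau/(\ln\ln\tau)^{12})$. This determines the minimax regret up to a power of $\ln\ln\tau$ in the privacy term. Since one logarithm suffices for stochastic gains, privacy is strictly more expensive against an oblivious adversary than against a stochastic one.
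\end{abstract}

\section{Introduction}

In the adversarial multi-armed bandit problem, an agent chooses one of $K$ arms in each of $T$ rounds and sees the gain of that arm alone. Nothing is assumed about how the gains were produced. The agent tries to earn almost as much as the best arm in hindsight, and the smallest shortfall, or regret, that it can guarantee is of order $\sqrt{KT}$ \cite{auer,audibert}.

When rounds are patients or customers, the gains are personal data, and later choices of the agent can reveal them. Differential privacy \cite{dpbook} limits this leak through a parameter $\epsilon\le1$. The question is how much regret the limit adds.

For stochastic gains, the regret $\Oh(\sqrt{KT\ln T}+K\ln T/\epsilon)$ is achievable \cite[Theorem 4.4]{sajed}. The known lower bounds are $\Omega(K\ln T/\epsilon)$ on fixed instances \cite{shariff} and $\Omega(\sqrt{KT}+K/\epsilon)$ in the minimax sense \cite{azize}. For adversarial gains, Tossou and Dimitrakakis \cite{tossou} obtained $\Oh(\sqrt{KT\ln K}\ln T/\epsilon)$ by feeding noisy gains to EXP3. Agarwal and Singh \cite{agarwal} proved a similar bound and asked whether the cost of privacy can be made additive. Asi, Raman and Talwar \cite{asi25} reached $\Oh(\sqrt{KT/\epsilon})$, and Chen et al.\ \cite{chen} combined this rate, up to logarithms, with a stochastic guarantee. An additive cost is known under full information \cite{agarwal,asi26}.

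Let $\Regret^*$ be the minimax expected regret of $\epsilon$-differentially private algorithms against oblivious adversaries, and let $\tau=\epsilon T/K$. We show that there are absolute constants $c,C,\tau_0>0$ such that, for all $K\ge2$, $\epsilon\le1$ and $\tau\ge\tau_0$,
\[
c\left(\sqrt{KT}+\frac K\epsilon\cdot\frac{\ln^2\tau}{(\ln\ln\tau)^{12}}\right)
\;\le\;\Regret^*\;\le\;
C\left(\sqrt{KT}+\frac K\epsilon\ln^2\tau\right).
\]
The previous rate can be written as $\frac K\epsilon\sqrt\tau$, so the upper bound replaces $\sqrt\tau$ by $\ln^2\tau$ in the privacy term. The lower bound shows that the second logarithm belongs to the problem. To our knowledge, it is the first separation between stochastic and oblivious adversaries for private $K$-armed bandits. The algorithm also has an additive cost of privacy when switching arms is penalised.

Section~\ref{sec:prelim} fixes the model and recalls two private mechanisms. Section~\ref{sec:upper} presents the algorithm and its guarantees, and Section~\ref{sec:lower} proves the lower bound.

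\section{Preliminaries}\label{sec:prelim}

\subsection{The Multi-Armed Bandit problem}

An \emph{oblivious} adversary fixes a table of gains $g_{i,t}\in[0,1]$, for arms $i\le K$ and rounds $t\le T$, before play begins. In round $t$ the agent, who knows $K$ and $T$, picks an arm $I_t$ and observes $g_{I_t,t}$.

\paragraph{Regret.} The expected regret against the fixed oracle is
\[
\E\Regret=\max_k\sum_{t=1}^Tg_{k,t}-\E\sum_{t=1}^Tg_{I_t,t}.
\]
Our upper bounds hold for every table, hence also for random tables. Even without privacy, every algorithm has $\E\Regret\ge\frac1{20}\min\{\sqrt{KT},T\}$ on some table when $K\ge2$ \cite[Theorem 5.1]{auer}.

\subsection{Differential Privacy}

We use the same notion as \cite{tossou,asi25}.

\begin{definition}[$\epsilon$-differentially private bandit algorithm]
An algorithm is $\epsilon$-differentially private ($\epsilon$-DP) if $\Pr(I_{1:T}\in S\mid g)\le e^\epsilon\,\Pr(I_{1:T}\in S\mid g')$ for every set $S$ of action sequences and all tables $g,g'$ that differ in one round.
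\end{definition}

We need two standard mechanisms. Each reads a stream of at most $n$ numbers in $[-1,1]$. Call a mechanism \emph{$\epsilon$-stable} if changing one number by at most $\kappa$ changes the likelihood of any output by a factor of at most $e^{\epsilon\kappa}$. Put
\[
\lambda=\frac4\epsilon,\qquad H=6\lambda\ln\big(n(n+2)\big),\qquad \ell=\lfloor\log_2n\rfloor+1,\qquad W=4H+8\Big(\sqrt n+\frac{\ell^2}\epsilon\Big).
\]

\paragraph{The monitor.} This is AboveThreshold \cite{dpbook} followed by one noisy release. It has a threshold $h\ge H$. When the first number arrives, it draws independent $\rho,\nu_1,\dots,\nu_n,\zeta\sim\Lap(\lambda)$. After the $j$-th number, with current sum $S$, it \emph{fires} and stops reading if $|S|+\nu_j\ge h+\rho$. When it is closed, whether or not it has fired, it publishes $S+\zeta$. Let $\hat S$ be this value clipped to $[-2h,2h]$, and let
\[
\Xi=\big(|\rho|+\max_j|\nu_j|+|\zeta|-H/2\big)_+ .
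\]
For an empty stream we set $\hat S=\zeta=\Xi=0$.

\begin{lemma}\label{lem:monitor}
The monitor is $\epsilon$-stable, $\E\,\Xi\le\lambda/n$, and $|\hat S-S-\zeta|\le\Xi$. If it has fired, then $|S|\ge h/2-\Xi$.
\end{lemma}
\begin{proof}
Suppose one number changes by at most $\kappa$. The output is preserved if we add $\kappa$ to $\rho$, add $2\kappa$ to the $\nu_j$ that fired (if any), and shift $\zeta$ by at most $\kappa$. This costs a factor $e^{4\kappa/\lambda}=e^{\epsilon\kappa}$. Next, $\Xi$ is at most the sum of $(|\cdot|-H/6)_+$ over the $n+2$ noises, so $\E\,\Xi\le(n+2)\lambda e^{-H/(6\lambda)}=\lambda/n$. The monitor did not fire before its last number, so $|S+\zeta|\le1+h+H/2+\Xi\le2h+\Xi$, which bounds the clipping error. Firing gives $|S|\ge h-H/2-\Xi$.
\end{proof}

\paragraph{The predictor.} This is the method of \cite{agarwal} in one dimension. It publishes the sum of each completed dyadic block of the stream plus $\Lap(\ell/\epsilon)$ noise \cite{dnpr,chan}. Adding up blocks, and padding with fresh noise, gives $V+Z$. Here $V$ is the current sum and $Z$ is a sum of exactly $\ell$ independent $\Lap(\ell/\epsilon)$ variables. The \emph{prediction} is $(V+Z)/\sqrt n$ clipped to $[-1,1]$. We write $a(V)$ for its mean over $Z$.

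\begin{lemma}\label{lem:predictor}
The predictor is $\epsilon$-stable. For every stream $\xi_1,\dots,\xi_j$ with $j\le n$ and partial sums $V_0=0,V_1,\dots,V_j$, we have $\sum_{s\le j}a(V_{s-1})\xi_s\ge|V_j|-W/8$.
\end{lemma}
\begin{proof}
Each number lies in at most $\ell$ blocks, which gives stability. Let $\varphi(0)=0$ and let $\varphi'(v)$ be $v/\sqrt n$ clipped to $[-1,1]$. Then $\varphi$ is convex and $|v|-\sqrt n/2\le\varphi(v)\le|v|$. The function $\psi(v)=\E\varphi(v+Z)$ has derivative $a$, which is $1/\sqrt n$-Lipschitz. So the sum is at least $\psi(V_j)-\psi(0)-\sqrt n/2$. Finally, $\psi\ge\varphi$ by Jensen's inequality, and $\psi(0)\le\E|Z|\le\ell^2/\epsilon$.
\end{proof}

\paragraph{Notation.} Throughout, $2\le K\le T$, $0<\epsilon\le1$ and $\tau=\epsilon T/K$. We write $z_+=\max\{z,0\}$ and $\E[Y;\mathcal E]=\E[Y\Id_{\mathcal E}]$. The symbols $\Oh$ and $\Omega$ hide absolute constants only. Auxiliary symbols introduced in Sections~\ref{sec:upper} and~\ref{sec:lower} are local to their section.

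\section{Algorithms and Analysis}

\subsection{\ALG: Differential privacy through lazy updates and side bets}\label{sec:upper}

The algorithm keeps a public \emph{slack} $x_i>0$ for each arm. It is a common head start plus an estimate of how far arm $i$ trails the agent's default mixture of arms. As in INF \cite{audibert}, the weight $p(x_i)$ of the arm in that mixture decreases with the slack. Our weight combines a $1/x$ shape and a $1/x^2$ shape, in the manner of hybrid regularisers \cite{bcl}. With $n=\lceil T/K\rceil$, $\alpha=10^5$ and $x_\star=4\alpha KW$, let
\[
\theta(x)=\max\Big\{\frac HW,\min\Big\{1,\frac{x_\star}x\Big\}\Big\},\quad
h(x)=W\theta(x),\quad \beta(x)=\frac{\alpha W}x,\quad p(x)=\beta(x)\theta(x)=\frac{\alpha h(x)}x .
\]

Each arm has its own sequence of \emph{epochs}, cut by a monitor, and its estimate is updated only when an epoch ends. (AboveThreshold is used to cut streams in \cite{dnrr} and to watch eliminated arms in \cite{chen}.) Every late and noisy update costs a small multiple of the threshold $h$, and there can be very many updates. But a monitor fires only after the arm has moved by about $h$, and by Lemma~\ref{lem:predictor} a predictor restarted with the epoch profits from such a move. Its profit pays for the update. Two-expert bets are also used to build a surplus in the full-information algorithm of \cite{asi26}.

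The predictor needs a move of size $W$, which can be much larger than $h$. We therefore run it in a random fraction $\theta=h/W$ of the epochs, at $1/\theta$ times the sampling rate of the monitor. On average this needs no more exploration than the monitor does. An arm that is far behind then costs $\Oh(H)$ for each doubling of its slack, which accounts for the two logarithms.

Theorem~\ref{thm:regret} bounds the regret of Algorithm~\ref{alg:main}, Corollary~\ref{cor:main} replaces $T/K$ by $\tau$ in the logarithm, and Theorem~\ref{thm:privacy} gives privacy.

\begin{algorithm}[ht]
\caption{\ALG}\label{alg:main}
\begin{algorithmic}
\State \emph{To open an epoch of arm $i$:} set $u_i=x_i$, start a monitor with threshold $h(u_i)$ and a predictor, and declare the epoch \emph{active} with probability $\theta(u_i)$.
\State \emph{To close it:} close its monitor and set $x_i\gets x_i-6\hat S/p(u_i)$.
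\State Set $x_i=x_\star$ and open an epoch for every arm.
\For{$t=1,\dots,T$}
\State Draw an arm $J_t$ with probabilities proportional to $p(u_1),\dots,p(u_K)$.
\State Draw an \emph{owner}: arm $i$ with probability $\beta(u_i)$, and nobody with the remaining probability.
\State Draw a uniform role in $\{\text{watch},\text{probe},\text{bet}\}$ and a uniform sign $\sigma_t$.
\State \emph{To sample} is to play the owner $i$ if $\sigma_t=1$, play $J_t$ if $\sigma_t=-1$, and set $\xi_t=\sigma_tg_{I_t,t}$.
\State \quad Watch: with probability $\theta(u_i)$, sample and give $\xi_t$ to the owner's monitor.
\State \quad Probe: if the owner's epoch is active, sample and give $\xi_t$ to its predictor.
\State \quad Bet: if the owner's epoch is active, play $i$ with probability $(1+\text{prediction})/2$.
\State \quad In all remaining cases, play $J_t$.
\State Close the owner's epoch if its monitor has fired or it has now owned $n$ rounds.
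\Repeat
\State \emph{Raise} all $x_i$ by the least common amount $\ge0$ that makes $\sum_i\beta(x_i)\le1/2$.
\State Close every open epoch with $x_i\ge2u_i$.
\Until{this pass has closed no epoch}
\State Open an epoch for each arm that has none.
\EndFor
\end{algorithmic}
\end{algorithm}

The algorithm is well defined. The inner loop closes each arm at most once. During an epoch $x_i\ge u_i$, and closing changes $x_i$ by at most $12u_i/\alpha$, so slacks stay positive. At the start of a round $x_i<2u_i$ for all $i$, so $\sum_i\beta(u_i)\le1$.

\begin{theorem}\label{thm:regret}
On every table, \ALG{} satisfies
\[
\E\Regret=\Oh\Big(\sqrt{KT}+\frac K\epsilon\ln^2\frac{2T}K\Big).
\]
\end{theorem}

\begin{proof}
For the analysis, close all open epochs after round $T$ and call the resulting slacks $x_i^{\rm end}$. For an epoch $e$, let $u_e$ be its opening slack, and let $\theta_e,h_e,p_e$ be the values of $\theta,h,p$ at $u_e$. Let $S_e,\hat S_e,\zeta_e,\Xi_e$ be the quantities of its monitor. Let $F$ be the sum of $h_e$ over the epochs whose monitor fired, and $U$ the sum over the other epochs. Let $B$ be the total amount of all raises.

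Let $\cF_t$ be generated by the arms $J_s$, owners, roles, signs, watch coins and monitor noises drawn up to round $t$. These determine all slacks and epochs. Draw in advance the uniform variables that decide activation, the predictor noises and the betting coins. They are independent of $\cF_T$. The \emph{probe stream} of an epoch consists of the numbers $\xi_t$ that its predictor would receive if the epoch were active. It is adapted to $(\cF_t)$, and we call its final sum $V_e$.

Put $b_t=\E[g_{J_t,t}\mid\cF_{t-1}]$ and $d_{i,t}=g_{i,t}-b_t$. With $u_i$ taken at the start of round $t$,
\begin{equation}\label{eq:balance}
\sum_ip(u_i)\,d_{i,t}=0 .
\end{equation}
Given $\cF_{t-1}$, the monitor of arm $i$ receives a number with probability $p(u_i)/3$, and its probe stream with probability $\beta(u_i)/3$. In both cases the number has mean $d_{i,t}/2$.

\emph{Step 1: the estimates are almost unbiased.} The noises of a monitor are fresh when its first number arrives, and $p_e$ is known by then. So $\sum_e\zeta_e$ has mean zero, and so has $\sum\zeta_e/p_e$ over the epochs of any one arm. There are at most $T$ nonempty monitors. Over the nonempty monitors of arm $i$ we have $\E\sum1/p_e\le T/3$, because weighting each term by the length of its stream gives exactly $T/3$. Moreover, $\E\sum_eS_e=0$ by \eqref{eq:balance}, and $\E\sum6S_e/p_e=\E\sum_td_{i,t}$ over the epochs of arm $i$. Lemma~\ref{lem:monitor} and $T/n\le K$ now give
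\begin{equation}\label{eq:bias}
\E\sum_e\Xi_e\le K\lambda,\qquad \E\sum_e\hat S_e\le K\lambda,\qquad
\Big|\E x_i^{\rm end}-x_\star-\E B+\E\sum_td_{i,t}\Big|\le2K\lambda .
\end{equation}

\emph{Step 2: the profit of the bets.} Let $a_{i,t}=a(V)$, where $V$ is the sum of the current probe stream of arm $i$ before round $t$. Adding up the three roles and using \eqref{eq:balance},
\[
\E[g_{I_t,t}\mid\cF_{t-1}]-b_t=\sum_i\frac{p(u_i)}3\Big(\frac12+\frac12+\frac{1+a_{i,t}}2\Big)d_{i,t}
=\sum_i\theta(u_i)\,a_{i,t}\,\frac{\beta(u_i)d_{i,t}}6 .
\]
The last fraction is the conditional mean of the increment of the probe sum of arm $i$. Lemma~\ref{lem:predictor}, applied in each epoch, therefore yields
\[
\E\sum_t(g_{I_t,t}-b_t)\ge\E\sum_e\big(\theta_e|V_e|-h_e/8\big).
\]
The difference $M_e=S_e-\theta_eV_e$ is a sum of martingale increments over the rounds of $e$, each with conditional second moment at most $\beta(u_e)\theta_e$. Since $\sum_i\beta(u_i)\le1$, we get $\E\sum_eM_e^2/h_e\le T/W$. If the monitor of $e$ fired, then
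\[
\theta_e|V_e|\ge|S_e|-|M_e|\ge h_e/2-\Xi_e-h_e/8-2M_e^2/h_e .
\]
Using $|V_e|\ge0$ in the other epochs, we obtain
\begin{equation}\label{eq:profit}
\E\sum_t(g_{I_t,t}-b_t)\ge\frac{\E F}4-\frac{\E U}8-K\lambda-\frac{2T}W .
\end{equation}

\emph{Step 3: the cost of the updates.} Let $\Phi(x)=\int_{x_\star}^xp(z)\,dz$, and let $\Gamma$ be the total increase of $\sum_i\Phi(x_i)$ caused by raises. We have $\beta(x)\le p(x)+1/(4K)$ for all $x$. During a raise $\sum_i\beta(x_i)\ge1/2$, so $\sum_ip(x_i)\ge1/4$. Hence
\begin{equation}\label{eq:raise}
B\le4\Gamma .
\end{equation}
Consider an epoch $e$ that opens at slack $u$ and has slack $v\ge u$ just before it closes. Put $\Gamma_e=\Phi(v)-\Phi(u)$, so that $\sum_e\Gamma_e\le\Gamma$. The function $p$ is continuous, and $p(x)/x\le-p'(x)\le2p(x)/x$ except at two points. It follows that
\[
0\le p(u)-p(v)\le\frac{2\Gamma_e}u,\qquad p(2u)\le\frac{p(u)}2,\qquad |p'(x)|\le\frac{16p(u)}u\quad\text{for }x\ge\frac u2 .
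\]
If $v\ge2u$, the first two facts give $h_e=up(u)/\alpha\le4\Gamma_e/\alpha$. At most $K$ epochs own $n$ rounds, and $K$ epochs are closed after round $T$. Thus
\begin{equation}\label{eq:U}
U\le4\Gamma/\alpha+2KW .
\end{equation}
Closing $e$ changes $\Phi(x_i)$ by $-6\hat S_e\,p(z)/p(u)$ for some $z$ with $|z-v|\le12u/\alpha$. This differs from $-6\hat S_e$ by at most
\[
\frac{12u}\alpha|p(z)-p(u)|\le\frac{12u}\alpha\Big(\frac{192p(u)}\alpha+\frac{2\Gamma_e}u\Big)
=\frac{2304h_e+24\Gamma_e}\alpha\le\frac{h_e}{40}+\frac{24\Gamma_e}\alpha .
\]
Summing over epochs and using \eqref{eq:U},
\begin{equation}\label{eq:potential}
\sum_i\Phi(x_i^{\rm end})\ge\frac34\Gamma-6\sum_e\hat S_e-\frac F{40}-\frac{KW}{20}.
\end{equation}
In the other direction, $\Phi(x)\le\alpha W+\alpha H\ln(1+x/x_\star)$, and \eqref{eq:bias} gives $\E x_i^{\rm end}\le(n+2)x_\star+\E B$. By Jensen's inequality,
\[
\E\sum_i\Phi(x_i^{\rm end})\le\alpha KW+\alpha KH\ln(n+3)+\frac{\alpha KH}{x_\star}\E B .
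\]
The last term is at most $\E\Gamma/4$, by \eqref{eq:raise} and $W\ge4H$. Together with \eqref{eq:bias} and \eqref{eq:potential}, this gives
\begin{equation}\label{eq:gamma}
\E\Gamma\le\E F/20+\Oh\big(KW+KH\ln(n+3)\big).
\end{equation}

\emph{Step 4: the profit covers the cost.} Let $k$ be the best arm. Since $x_k^{\rm end}>0$, \eqref{eq:bias} and \eqref{eq:raise} give $\E\sum_td_{k,t}\le x_\star+4\E\Gamma+2K\lambda$. Subtracting \eqref{eq:profit}, and then using \eqref{eq:U} and \eqref{eq:gamma},
\[
\E\Regret\le5\E\Gamma-\frac{\E F}4+\Oh\Big(KW+\frac TW\Big)\le\Oh\Big(KW+KH\ln(n+3)+\frac TW\Big).
\]
Substituting $n$, $H$ and $W$ completes the proof.
\end{proof}

We now apply the mini-batching of \cite{arora}. For an integer $m\le T/K$, the algorithm $\ALG_m$ cuts time into $T'=\lceil T/m\rceil$ batches of $m$ rounds, padding the last with zero gains. It plays one arm per batch, chosen by \ALG{} with horizon $T'$ and parameter $\epsilon'=\min\{1,m\epsilon\}$, and reports back the average gain of the batch. We may assume $\tau\ge2$, since otherwise a constant action has regret at most $T<2K/\epsilon$.

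\begin{corollary}\label{cor:main}
Let $\tau\ge2$. With $m=\lceil1/(\epsilon\tau)\rceil$, the algorithm $\ALG_m$ satisfies
\[
\E\Regret=\Oh\Big(\sqrt{KT}+\frac K\epsilon\ln^2\tau\Big).
\]
With $m=\lceil\max\{1/(\epsilon\tau),(T/K)^{1/3}\}\rceil$, its expected regret plus its number of switches is $\Oh(K^{1/3}T^{2/3}+\frac K\epsilon\ln^2\tau)$.
\end{corollary}
\begin{proof}
Both choices satisfy $1/(\epsilon\tau)\le m\le T/K$, so $K\le T'\le2T/m\le2K\tau^2$. The regret is $m$ times the regret on the table of averages. We have $1/\epsilon'\le1+1/(m\epsilon)$ and $K\ln^2(2T'/K)=\Oh(\sqrt{KT'})$. So Theorem~\ref{thm:regret} gives $\Oh(\sqrt{mKT}+\frac K\epsilon\ln^2\tau)$. Both claims follow, because $KT/(\epsilon\tau)=(K/\epsilon)^2$ and there are at most $T/m$ switches.
\end{proof}

The term $K^{1/3}T^{2/3}$ is necessary up to logarithms even without privacy \cite{dekel}.

\begin{theorem}\label{thm:privacy}
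\ALG{} and $\ALG_m$ are $\epsilon$-differentially private.
\end{theorem}
\begin{proof}
Consider the transcript of \ALG{} that lists all actions, all outputs of monitors and predictors, and all random draws other than the hidden noises of these mechanisms. It determines the slacks, the epochs, and the mechanism, if any, that reads the gain of each round. Different mechanisms use independent noise. So the likelihood of a fixed transcript is a product of factors that do not depend on the table and of one factor per mechanism. That factor is the likelihood of the mechanism's outputs on the stream specified by the transcript and the table.

Suppose two tables differ in one round, by at most $\kappa$ in each entry. Then at most one number in one stream changes, and by at most $\kappa$. By Lemmas~\ref{lem:monitor} and~\ref{lem:predictor}, the likelihood changes by a factor of at most $e^{\epsilon\kappa}$. For \ALG{} take $\kappa=1$. For $\ALG_m$ the parameter is $\epsilon'$ and $\kappa=1/m$, and $\epsilon'/m\le\epsilon$.
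\end{proof}

\subsection{The inherent cost of watching a losing arm}\label{sec:lower}

An arm that trails by $x$ may recover at any moment, and the agent must notice in time. We show that a private agent can do so only if it keeps pulling the arm at a rate of nearly $\ln\tau/(\epsilon x)$. Letting $x$ grow steadily then produces a harmonic sum, and with it the second logarithm.

\begin{theorem}\label{thm:lower}
There are absolute constants $c,\tau_0>0$ such that, if $\tau\ge\tau_0$, every $\epsilon$-DP algorithm has, on some table,
\[
\E\Regret\ge c\Big(\sqrt{KT}+\frac K\epsilon\cdot\frac{\ln^2\tau}{(\ln\ln\tau)^{12}}\Big).
\]
\end{theorem}

The difficulty is that the agent may pull more often on weak evidence, and so collect more evidence. To prevent this, we spread the recovery over a random set of Cantor type. Lemma~\ref{lem:pair} analyses one split of this set, and Lemma~\ref{lem:hide} the whole set.

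\paragraph{On what a private agent can see.} We record only whether one given arm is pulled in each round.

\begin{definition}[Sampler]
A sampler on an interval $\mathcal J$ of rounds assigns to each set $A\subseteq\mathcal J$ of \emph{marked} rounds a law $\Pr_A$ of a pattern $\omega\in\{0,1\}^{\mathcal J}$, such that for all $A,A'$ and every prefix $\omega_{\le t}$,
\begin{equation}\label{eq:sampler}
\Pr_A(\omega_{\le t})\le\exp\big(\epsilon\,|\{s<t:s\in A\triangle A',\ \omega_s=1\}|\big)\,\Pr_{A'}(\omega_{\le t}).
\end{equation}
The \emph{observed mass} is $M=\epsilon\sum_{t\in A}\omega_t$. The \emph{density} of $\omega$ on an interval is its average there.
\end{definition}

Take an $\epsilon$-DP algorithm, a table, an arm $i$ and a value $v\in[0,1]$. Overwrite $g_{i,t}$ by $v$ for $t\in A$, and let $\omega_t=\Id_{I_t=i}$. This is a sampler. Indeed, the probability of a sequence of actions up to round $t$ depends only on the entries that it observes before round $t$. Changing those rounds one at a time, and summing over the sequences with the given pattern, proves \eqref{eq:sampler}. Charging only for observed entries is also the basis of the stochastic lower bound in \cite{shariff}.

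We use two consequences of \eqref{eq:sampler}.
\begin{itemize}
\item[(S1)] Fix $A$ and $z>0$. Stop at the first round where the mass observed so far exceeds $z$, or at the end of $\mathcal J$. If $Y\ge0$ is determined by $\omega$ up to that round, then $\E_AY$ and $\E_\emptyset Y$ are within a factor $e^z$ of each other.
\item[(S2)] Marks do not affect the law of earlier rounds. Let $\mathcal J'$ be a subinterval, $A_0$ a set of earlier rounds, and $\mathcal E$ an event of positive probability determined before $\mathcal J'$. Then the laws of $\omega|_{\mathcal J'}$ under $\Pr_{A_0\cup A}(\cdot\mid\mathcal E)$, for $A\subseteq\mathcal J'$, form a sampler.
\end{itemize}

From now on $G$ is an integer larger than a suitable absolute constant, and
\[
r=\lceil2\log_2G\rceil,\qquad d=r^2,\qquad D=30d,\qquad\delta=1/D .
\]
In particular, $4dD^4\le G$ and $D^2G2^{-G}\le e^{-D}$.

\paragraph{On the effect of earlier marks.} Take an integer $q\ge D^4$ and an interval made of $n'\ge2D\cdot3^q$ equal \emph{cells}. Choose a uniformly random window of $3^q$ consecutive cells and independent uniform signs $\sigma_1,\dots,\sigma_q$. At step $j$, call the central cell of the current window $s_j$. Then shrink the window to its left third if $\sigma_j=1$, and to its right third otherwise. After $q$ steps one cell $s$ remains, and $s_j$ comes after $s$ exactly when $\sigma_j=1$.

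A \emph{random pair} $(s,s')$ is obtained by choosing $j\le q$ uniformly, conditioning on $\sigma_j=1$, and setting $s'=s_j$. Because the window is random, given the signs each of $s,s_1,\dots,s_q$ equals any fixed cell with probability at most $e^\delta/n'$.

The next lemma says that marks in $s$ barely increase the activity in $s'$. Otherwise the pattern would reveal the signs, and so the position of $s$. The idea is related to the use of the greater-than problem in lower bounds for pure privacy \cite{feldman}.

\begin{lemma}\label{lem:pair}
Fix a sampler on this interval. For each cell $s$, let $f(s)\in[0,D]$ be a function of the pattern in $s$, and let $A_s$ be a random subset of $s$. Let $\bar f$ be the average of $f$ over the cells, and let $\cB$ be an event determined by $(s,A_s,\omega)$. If $(s,s')$ is a random pair and $\omega\sim\Pr_{A_s}$, then
\[
\E[f(s');\cB^c]\le e^{6\delta}\E_\emptyset\bar f+e^\delta\,\overline\E\Big[\frac{24D^4}q\Big(M-\frac\delta2\Big)_+\Id_{\cB^c}+6\delta\Id_\cB\Big]+e^{-D},
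\]
where under $\overline\E$ the cell $s$ is uniform and $\omega\sim\Pr_{A_s}$.
\end{lemma}

\begin{proof}
Let $P$ be the joint law of the window, the unconditioned signs, $A_s$ and $\omega\sim\Pr_{A_s}$. Let $Q$ be the same law with $\omega\sim\Pr_\emptyset$ drawn independently of the rest. By \eqref{eq:sampler}, $dP/dQ\le e^M$. Put
\[
f^\pm=\frac2q\sum_{j:\sigma_j=\pm1}f(s_j),\qquad Z^\pm=\delta\sum_{j=1}^q\Big(\pm\sigma_j-\frac\delta2\Big)\frac{f(s_j)}D,\qquad\kappa=\frac{3D^2}q .
\]
The quantity to be bounded is $\E_P[f^+;\cB^c]$. Since $Z^\pm=\frac{\delta^2q}2\big((1-\frac\delta2)f^\pm-(1+\frac\delta2)f^\mp\big)$,
\begin{equation}\label{eq:mirror}
f^\pm\le e^{2\delta}f^\mp+\kappa(Z^\pm)_+ .
\end{equation}
The cell $s_j$ is determined before $\sigma_j$ is drawn, and $\cosh(\delta v)\le e^{\delta^2v/2}$ for $v\in[0,1]$. Hence $\E_Qe^{Z^\pm}\le1$, and so $\E_Pe^{Z^+-M}\le1$. As $z_+\le e^z$, every event $\mathcal E$ satisfies
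\begin{equation}\label{eq:tails}
\E_P[(Z^+)_+;\mathcal E]\le\E_P[M+D;\mathcal E]+e^{-D},\qquad
\E_Q[(Z^-)_+;\mathcal E]\le D\,Q(\mathcal E)+e^{-D}.
\end{equation}
Let $\cH=\{M>\delta\}$. Property (S1) with $z=\delta$ applies to $f^+\Id_{\cH^c}$ and to $\Id_\cH$. It also applies to $f^-\Id_\cH$, because $f^-$ depends only on cells before $s$. With \eqref{eq:mirror} and \eqref{eq:tails}, this gives
\begin{align*}
\E_P[f^+;\cH^c]&\le e^\delta\E_Q[f^+;\cH^c],\\
\E_P[f^+;\cH\cap\cB^c]&\le e^{2\delta}\E_P[f^-;\cH]+\kappa\big(\E_P[M+D;\cH\cap\cB^c]+e^{-D}\big),\\
\E_P[f^-;\cH]\le e^\delta\E_Q[f^-;\cH]&\le e^{3\delta}\E_Q[f^+;\cH]+e^\delta\kappa\big(De^\delta P(\cH)+e^{-D}\big).
\end{align*}
We combine these lines, using $e^{4\delta}\le2$ and $P(\cH)\le P(\cH\cap\cB^c)+P(\cB)$:
\[
\E_P[f^+;\cB^c]\le e^{5\delta}\E_Qf^++\kappa\big(\E_P[M+3D;\cH\cap\cB^c]+2D\,P(\cB)+3e^{-D}\big).
\]
On $\cH$ we have $M+3D\le4D^2M\le8D^2(M-\delta/2)$. Also $2D\kappa\le6\delta$ and $3\kappa\le1$. Finally, replacing the laws of $s_j$ and $s$ by the uniform law costs a factor $e^\delta$.
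\end{proof}

\paragraph{On hiding a recovery.} We now iterate the split $d$ times.

\begin{lemma}\label{lem:hide}
Let $\epsilon\le2^{-G}$, and let $m$ and $N$ be powers of two with $\epsilon m\ge G$ and $N\ge4^Gm$. For every sampler on $N$ rounds there is a set $A$ of $m$ rounds such that
\[
\E_A\Big[\frac1m\sum_{t\in A}\omega_t\Big]\le\frac14+2\,\E_\emptyset\min\Big\{D,\frac{D^6\epsilon mX}G\Big\},
\]
where $X$ is the density of $\omega$ on the whole interval.
\end{lemma}

\begin{proof}
\emph{The construction.} For $0\le k\le d$ let $m_k=2^{k-d}m$, which is an integer, and let $\mu_k=\epsilon m_k$. For $1\le k\le d$ let
\[
q_k=D^4+\big\lfloor2^{(k-d)/r}G/(4d)\big\rfloor .
\]
This sequence is nondecreasing and satisfies
\begin{equation}\label{eq:q}
q_1=D^4,\qquad2\sum_kq_k\le G,\qquad q_{k+r}\le2q_k\ \ (k\le d-r),\qquad q_k\ge\frac G{8d}\ \ (k>d-r).
\end{equation}
Fix an offset $o\in\{0,\dots,G-1\}$, and set $\ell_0=2^om_0$ and $\ell_k=4^{q_k}\ell_{k-1}$. Then $\ell_d$ divides $N$.

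We define a random set $A_k$ of $m_k$ rounds in an interval of length $\ell_k$. The set $A_0$ is uniform. For $k\ge1$, cut the interval into cells of length $\ell_{k-1}$ and group them into $L$ equal consecutive \emph{blocks}, where $L$ is the power of two in $[2D,4D)$. Each block has $4^{q_k}/L\ge2D\cdot3^{q_k}$ cells. Choose a uniform block and a random pair $(s,s')$ in it, with $q=q_k$. The set $A_k$ is the union of independent copies of $A_{k-1}$ in $s$ and in $s'$.

Let $w_k=48D^4/q_k$ and $z_k=\delta/\mu_k$, and define nondecreasing convex functions by
\[
c_d(y)=y/G,\qquad c_{k-1}(y)=c_k(y)+w_k(y-z_k)_+ .
\]
Let $Y_k=\min\{1,\mu_kc_k(y)\}$, where $y$ is the fraction of the rounds of $A_k$ that are pulled. For a pattern of length $\ell_0$ and density $X_0$, let $\Psi_0=\min\{D,\mu_0(c_0(X_0)+X_0/G)\}$. For a pattern of length $\ell_k$, let $\Psi_k$ be the minimum of $D$ and twice the average of $\Psi_{k-1}$ over its cells. We claim that, for every sampler on $\ell_k$ rounds and $\omega\sim\Pr_{A_k}$,
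\begin{equation}\label{eq:claim}
\E Y_k\le\gamma_k\big(\E_\emptyset\Psi_k+3^ke^{-D}\big),\qquad\text{where }\gamma_k=e^{1/24+15k\delta}\le2 .
\end{equation}

\emph{The case $k=0$.} As $w_1=48$, we have $\mu_0c_0(y)\ge48(M-\delta/2)$, so $Y_0=1$ once $M>1/24$. By (S1), $\E Y_0\le e^{1/24}\E_\emptyset Y_0$, where on the right $A_0$ is independent of $\omega$. Given $\omega$, the fraction $y$ then has mean $X_0$ and variance at most $X_0/m_0$. The function $c_0$ is $2D$-Lipschitz, so the conditional mean of $\mu_0c_0(y)$ is at most
\[
\mu_0c_0(X_0)+2D\sqrt{\epsilon\mu_0X_0}\le\mu_0c_0(X_0)+\mu_0X_0/G+D^2G\epsilon .
\]
The last term is at most $e^{-D}$. Since $Y_0\le1$, \eqref{eq:claim} follows.

\emph{The inductive step within one block.} Take any sampler on one block, and place the pair in that block. Let $f$ be $\Psi_{k-1}$ evaluated on each cell, and put $\eta=3^{k-1}e^{-D}$. Let $y_1,y_2$ be the fractions of the marks pulled in $s$ and $s'$, and let $\cB=\{\mu_{k-1}c_{k-1}(y_1)\ge1\}$. By convexity and $c_k\le c_{k-1}$,
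\[
Y_k\le\Id_\cB+\Id_{\cB^c}\,\mu_{k-1}c_k(y_1)+\Id_{\cB^c}\min\{1,\mu_{k-1}c_{k-1}(y_2)\}.
\]
Condition on the pair, the marks in $s$ and $\cB^c$. By (S2) we have a sampler on $s'$. So, by induction, the third term has mean at most $\gamma_{k-1}(\E[f(s');\cB^c]+\eta)$, where only the marks in $s$ are present. We bound this by Lemma~\ref{lem:pair}, in which $M=\mu_{k-1}y_1$. Since $\gamma_{k-1}\le2$,
\[
\gamma_{k-1}\frac{24D^4}{q_k}\Big(M-\frac\delta2\Big)_+\le\mu_{k-1}\big(c_{k-1}(y_1)-c_k(y_1)\big).
\]
The first two terms are unaffected by the marks in $s'$, and making $s$ uniform in them costs a factor $e^\delta$. Altogether,
\[
\E Y_k\le e^\delta\,\overline\E\big[(1+12\delta)\Id_\cB+\Id_{\cB^c}\,\mu_{k-1}c_{k-1}(y_1)\big]+\gamma_{k-1}\big(e^{6\delta}\E_\emptyset\bar f+e^{-D}+\eta\big).
\]
The expression in square brackets is at most $e^{12\delta}Y_{k-1}$, evaluated in the cell $s$. Applying the induction hypothesis in that cell, we get
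\begin{equation}\label{eq:block}
\E Y_k\le e^{13\delta}\gamma_{k-1}\big(2\E_\emptyset\bar f+3^ke^{-D}\big).
\end{equation}

\emph{Averaging over the blocks.} Let $\bar f_b$ be the average of $f$ in block $b$, and let $\mathcal E_b=\{\frac2L\sum_{b'<b}\bar f_{b'}\le D\}$. This event is determined before block $b$. When block $b$ is chosen, apply \eqref{eq:block} to the sampler conditioned on $\mathcal E_b$, and use $Y_k\le1$ outside $\mathcal E_b$. This gives
\[
\E Y_k\le e^{13\delta}\gamma_{k-1}\Big(\E_\emptyset\Big[\frac1L\sum_b\big(2\bar f_b\Id_{\mathcal E_b}+\Id_{\mathcal E_b^c}\big)\Big]+3^ke^{-D}\Big).
\]
If $\frac2L\sum_b\bar f_b\le D$, the expression in square brackets equals $\Psi_k$. Otherwise $\Psi_k=D$, and the expression is at most $D+2D/L+1\le e^{2\delta}D$. This proves \eqref{eq:claim}.

\emph{Averaging over the scales.} Fix a pattern $\omega$ on all $N$ rounds. Choose a uniform offset $o$ and a uniform round. Let $X_k$ be the density of $\omega$ on the dyadic interval of length $\ell_k$ that contains this round, and evaluate $\Psi_d$ on the one of length $\ell_d$. In this paragraph, expectations refer to these two choices only. We unroll the definition of $\Psi_d$, using the bound $\Psi_k\le D$ whenever $X_k>G/\mu_k$. With $\mathcal G=\{X_k\le G/\mu_k\text{ for all }k\ge1\}$, we get
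\[
\E\Psi_d\le\sum_{k=1}^d2^{d-k}D\,\Pr\Big(X_k>\frac G{\mu_k}\Big)+\frac{2\mu_dX}G+\mu_d\sum_{k=1}^dw_k\,\E[(X_0-z_k)_+;\mathcal G].
\]
By Markov's inequality, the first sum is at most $dD\mu_dX/G$. We next show that
\begin{equation}\label{eq:hinge}
\E[(X_0-z_k)_+;\mathcal G]\le8dq_kX/G .
\end{equation}
For $k>d-r$ this follows from \eqref{eq:q}, as the left side is at most $X$. Let $k\le d-r$. On $\mathcal G$ we have $X_{k+r}\le G2^{-r}/\mu_k\le z_k$. Let $v(j)\in[0,X]$ be the average of $(\text{density}-z_k)_+$ over the dyadic intervals of length $2^jm_0$. Let $a=2(q_1+\dots+q_{k+r})$, so that $a\le4dq_k$. Given $o$, Jensen's inequality on the intervals where $X_{k+r}>z_k$ yields
\[
\E[(X_0-z_k)_+;X_{k+r}\le z_k\mid o]\le v(o)-v(o+a).
\]
The sum of the right side over the $G$ offsets telescopes to at most $aX$, which proves \eqref{eq:hinge}. Therefore
\[
\E\Psi_d\le(dD+2+384d^2D^4)\,\mu_dX/G\le D^6\epsilon mX/G .
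\]
We also have $\E\Psi_d\le D$.

To finish, place $A_d$ in a uniform dyadic interval of length $\ell_d$, with a uniform offset. Since $\mu_d\ge G$, the fraction of marks pulled is at most $Y_d$. By \eqref{eq:claim} and $2\cdot3^de^{-D}\le1/4$, the stated bound holds on average over this random set. So it holds for one of its values.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $R$ be the worst-case expected regret of the algorithm, and let $G=\lfloor\frac15\log_2\tau\rfloor$. We know that $R\ge\sqrt{KT}/20$. Since $D^6=\Oh((\ln G)^{12})$, it is enough to prove $R=\Omega(KG^2/(\epsilon D^6))$. If $\epsilon>2^{-G}$, then $\sqrt{KT}=\frac K\epsilon\sqrt{\epsilon\tau}\ge4^GK/\epsilon$ and we are done. So assume $\epsilon\le2^{-G}$. Let $m'$ be the power of two in $[KG^2/\epsilon,2KG^2/\epsilon)$. We may also assume $R\le m'/2$.

\emph{The table.} We use $2^G$ consecutive stages of $N=2^{3G+2}m'$ rounds each. They fit in the horizon, because $2^GN\le2^{5G}K/\epsilon\le T$ for large $G$. All gains are $1/2$, with the following exception. Independently for each stage and each arm $i\ge2$, with probability $1/2$, arm $i$ has gain $0$ on a uniform set of $m'$ rounds of the stage. Arm $1$ is optimal, and the regret is half the number of zeros collected.

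Fix a stage $s\ge G$ and an arm $i\ge2$. Condition on the gains in earlier stages and on those of the other arms in stage $s$. We obtain two samplers on this stage, by giving arm $i$ either gain $1$ or gain $0$ on the marked rounds, and $1/2$ elsewhere in the stage. The two samplers have the same law $\Pr_\emptyset$.

\emph{The agent must watch arm $i$.} Use the first sampler. Let $m$ be the power of two in $[2sm',4sm')$. Mark any set $A$ of $m$ rounds, and set all gains after the stage to $1/2$. Arm $i$ earns at least $\frac12(T+m-(s-1)m')$ in total, while the agent earns at most $\frac12(T+\sum_{t\in A}\omega_t)$. Since $R\le m'/2$, we have $\E_A\sum_{t\in A}\omega_t\ge m-sm'\ge m/2$. This holds for every such $A$, so Lemma~\ref{lem:hide} and $s\ge G$ give
\begin{equation}\label{eq:watch}
\frac18\le\E_\emptyset\min\Big\{D,\frac{4sD^6\epsilon m'X}G\Big\}\le\frac{4sD^6}G\,\E_\emptyset\min\{1,\epsilon m'X\}.
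\end{equation}

\emph{Watching is costly.} Use the second sampler, with a uniform set $A$ of $m'$ rounds. By (S1), $\E M\ge e^{-1}\E_\emptyset\min\{1,M\}$, where on the right $A$ is independent of $\omega$. Given $\omega$, the mass $M$ then has mean $\mu=\epsilon m'X$ and second moment at most $\mu^2+\mu$. With $a=1/\max\{1,\mu\}$ we have $\min\{1,M\}\ge aM-(aM)^2/4$. The conditional mean of the right side is at least $a\mu/2=\frac12\min\{1,\mu\}$. By \eqref{eq:watch}, the expected number of zeros collected from arm $i$ in stage $s$, given that it has zeros there, is
\[
\frac{\E M}\epsilon\ge\frac G{64e\,\epsilon sD^6}.
\]
Summing over arms and stages,
\[
R\ge\frac{K-1}4\sum_{s=G}^{2^G}\frac G{64e\,\epsilon sD^6}=\Omega\Big(\frac{KG^2}{\epsilon D^6}\Big).\qedhere
\]
\end{proof}

\begin{corollary}
Let $K=2$, $\epsilon=T^{-2/3}$ and $T\to\infty$. The minimax regret of $\epsilon$-DP algorithms is $T^{2/3}(\ln T)^{2-o(1)}$ against oblivious adversaries, and $\Oh(T^{2/3}\ln T)$ against stochastic ones.
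\end{corollary}
\begin{proof}
Here $\tau=T^{1/3}/2$. The first claim combines Corollary~\ref{cor:main} with Theorems~\ref{thm:privacy} and~\ref{thm:lower}. The second is the pseudo-regret bound of \cite{sajed} quoted in the introduction. For two stochastic arms, the expected regret exceeds the pseudo-regret by $\Oh(\sqrt T)$.
\end{proof}

\section{Conclusion}

Pure differential privacy adds $\frac K\epsilon(\ln\tau)^{2-o(1)}$ to the $\sqrt{KT}$ regret of oblivious adversarial bandits. One logarithm counts the scales of the deficit of an arm, and the other counts the time scales on which the arm might recover. Our two bounds still differ by a factor $(\ln\ln\tau)^{12}$ in the privacy term, and we do not know the exact order. We have not optimised the constants, which are too large for practical use. The lower bound uses pure privacy, and the corresponding exponent under $(\epsilon,\delta)$-differential privacy remains open.

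\end{document}
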